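# Fast boosting using bandits at several sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busa-Fekete and Kégl split the base classifiers of AdaBoost.MH into $M$ subsets and let an adversarial bandit choose which subset to search. We improve their weak-to-strong-learning theorem by bounding the total *work*: the number of training items read by all base learner calls and classifier evaluations. Suppose that there are $m$ items, that each subset has VC dimension at most a known $d$, and that the base learner is exact within a subset. If the union of the subsets is weakly learnable with edge $\rho$, we reach zero training error, at any fixed confidence, with work
$$O\big((m\ln m+Md)/\rho^2\big).$$
The second term is the price of a single subsampled search of all the subsets. The algorithm runs one bandit per subsample size and does not need to know $\rho$. In the binary case we prove a matching lower bound for boosters that use nonnegative coefficients and certify their output, when $M$ is at least of order $\rho^{-2}\ln m$ and $m$ is polynomially large in $d$, $\ln M$ and $1/\rho$. The second term remains necessary without those two restrictions on the booster, provided that $m\ge d/\rho^3$ is even and $d$ is at least a constant times $\ln(\rho^{-1}\ln m)$.

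## 1 Introduction

### 1.1 AdaBoost.MH reminder

AdaBoost.MH [1] treats $n$ examples with $K$ classes as $m=nK$ example–label pairs, which we call *items*. In the binary case the items are the $m=n$ examples. We assume $n\ge2$.

Each item $z$ has a label $y_z\in\{\pm1\}$. A base classifier $h$ has the margin vector $u_h(z)=y_zh(z)\in\{\pm1\}$. Its *edge* under a weighting (a probability vector) $\mathbf w$ is $\gamma(h,\mathbf w)=\langle u_h,\mathbf w\rangle$.

The algorithm maintains a vote $f$, initially zero, and weights $w_z\propto e^{-y_zf(z)}$. Given a classifier with edge $\gamma\in(0,1)$, it adds that classifier to $f$ with coefficient $\frac12\ln\frac{1+\gamma}{1-\gamma}$. After steps with edges $\gamma^{(1)},\gamma^{(2)},\dots$, we have [1]
$$\frac1m\sum_z e^{-y_zf(z)}=\prod_t\sqrt{1-{\gamma^{(t)}}^2}\le\exp\Big(-\frac12\sum_t{\gamma^{(t)}}^2\Big).\tag{1}$$
By *zero training error* we mean that $y_zf(z)>0$ for every $z$. This implies that the multiclass error is zero. By (1), it holds once $\sum_t{\gamma^{(t)}}^2>2\ln m$.

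### 1.2 Base learning and its cost

The base classifier set $\mathcal H$ is partitioned into $\mathcal H_1,\dots,\mathcal H_M$. For decision stumps there is one subset per feature. A call $\mathrm{Base}(j,\mathbf v)$ returns a member of $\mathcal H_j$ trained under the weighting $\mathbf v$. The base learner is *exact* if it maximizes $\gamma(h,\mathbf v)$ over $\mathcal H_j$.

A call costs the number of items in the support of $\mathbf v$. Evaluating a returned classifier on one item costs 1. The *work* of a booster is the sum of these costs. One iteration of AdaBoost.MH with full search has work of order $Mm$.

## 2 Accelerating the training of AdaBoost

### 2.1 Motivation, related work

Busa-Fekete and Kégl [2] search one subset per iteration, chosen by Exp3.P [3]. Their hypothesis is that one fixed subset yields edge at least $\rho$ under every weighting. They show that, with probability $1-\delta$, the training error vanishes after
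$$T_0=\max\Big\{\ln^2\frac M\delta,\ \Big(\frac{4C_M}{\rho^2}\Big)^4,\ \frac{4\ln(n\sqrt{K-1})}{\rho^2}\Big\}$$
iterations, where $C_M=\sqrt{32M}+\sqrt{27M\ln M}+16$. Each iteration has work of order $m$.

Other methods sample features [4, 5], examples [6, 7], or both [8, 9], or prune features during the search [10, 11]. The closest in spirit is Laminating [8], which halves the candidates and doubles the sample, with a guarantee for a single iteration. The following table compares bounds on the total work at fixed confidence, for subsets of VC dimension $d$.

| Method | Weakly learnable class | Work |
|---|---|---|
| Full search | the union | $O(Mm\ln m/\rho^2)$ |
| Full search on subsamples | the union | $\tilde O(m/\rho^2+Md/\rho^4)$ |
| AdaBoost.MH.Exp3.P [2] | one subset | $O(mM^2\ln^2M/\rho^8+m\ln m/\rho^2)$ |
| Theorem 1 | the union | $O(m\ln m/\rho^2+Md/\rho^2)$ |

Two lines of work in optimization are also relevant.

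- Sublinear algorithms for matrix games [12] read $\tilde O((m+|\mathcal H|)/\rho^2)$ entries, but they enumerate $\mathcal H$. If the subsets are singletons, our gain over this bound is only logarithmic. In general a subset can contain $2^d$ or more classifiers, and we access it only through the base learner.
- The maximum of $M$ Lipschitz convex functions on a Euclidean ball can be minimized to accuracy $\rho$ with $\tilde O(M\rho^{-2/3}+\rho^{-2})$ exact oracle calls [13, 14]. See [15] for smooth functions on the simplex. The first term is optimal up to logarithms [13]. Even at the subsampled price $d/\rho^2$ per call, such a count would give a term $Md/\rho^{8/3}$.

When only the union is weakly learnable, the useful subset can change at every iteration. Our approach rests on a trade-off between rarity and size. A subset whose edge is about $2^k\rho$ in a $2^{-k}$ fraction of the iterations needs about $2^k$ trials to be noticed. However, each trial needs only about $d/(4^k\rho^2)$ items, so the cost is summable over $k$.

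This accounting is Levin's work investment strategy [16, §8.2.4]. We apply it to weights that change adaptively, using one bandit for each $k$. The bandit is a version of INF [17]. Mixing equally with the uniform distribution and accepting a constant-factor loss in reward also appears in [18].

### 2.2 The formal setup

**Condition WL($\rho$).** There are a probability vector $\lambda$ on $\{1,\dots,M\}$ and vectors $a_1,\dots,a_M\in[-1,1]^m$ such that
$$\sum_j\lambda_ja_j(z)\ge\rho\quad\text{for all }z,\qquad \gamma\big(\mathrm{Base}(j,\mathbf v),\mathbf v\big)\ge\langle a_j,\mathbf v\rangle\quad\text{for all }j,\mathbf v .$$

The algorithm knows none of $\rho$, $\lambda$ and $a_j$. The condition covers the following cases.

1. *The hypothesis of [2].* Put $\lambda$ on the good subset and let its $a_j$ be constantly $\rho$. Let all other $a_j$ be constantly $-1$. The base learner need not be exact.
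2. *Ordinary weak learnability, with an exact base learner.* Suppose that every weighting admits some $h\in\mathcal H$ with edge at least $\rho$. The minimax theorem gives a distribution $\mu$ on $\mathcal H$ with $\mathbb E_\mu u_h(z)\ge\rho$ for all $z$. Take $\lambda_j=\mu(\mathcal H_j)$ and $a_j=\mathbb E_\mu[u_h\mid h\in\mathcal H_j]$. If $\lambda_j=0$, take $a_j\equiv-1$.

The algorithm is given an integer $d\ge1$ that bounds the VC dimension of each subset on the items. The value $d=m$ is always valid.

Let $\mathbf v$ be the empirical distribution of $s$ independent draws from $\mathbf w$, and let $D=\sup_{h\in\mathcal H_j}|\gamma(h,\mathbf v)-\gamma(h,\mathbf w)|$. There is an absolute integer $c_0\ge1$ such that, for all $x\ge0$,
$$\mathbb ED\le\sqrt{c_0d/s},\qquad \Pr(D\ge\mathbb ED+x)\le e^{-sx^2/2}.\tag{2}$$
The first inequality is the chaining bound for VC classes [19, §8.3]. The second is McDiarmid's inequality.

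### 2.3 Adversarial bandits

Our bandit keeps scores $G_1,\dots,G_M$, initially zero. At each step it finds the unique $\nu>\max_jG_j$ for which the numbers
$$p_j=\frac{4M}{(\nu-G_j)^2}$$
sum to one. It draws an arm $j$ with probability $q_j=\frac{p_j}2+\frac1{2M}$, receives a reward $r\in[0,1]$, and adds $r/q_j$ to $G_j$.

**Lemma 1.** *Let $r_i$ be the reward at step $i$. Let $x_{i,j}$ be its conditional mean, given the past and given that arm $j$ is drawn. For every arm $j$ and every bounded stopping time $\sigma$,*
$$\mathbb E\sum_{i\le\sigma}x_{i,j}\le4M+4\,\mathbb E\sum_{i\le\sigma}r_i .$$

*Proof.* Define
$$\Phi(G)=\min_{\nu>\max_jG_j}\Big\{\nu+4M\sum_j\frac1{\nu-G_j}\Big\}.$$
The minimizer is the $\nu$ used by the bandit. Also $\Phi(0)=4M$ and $\Phi(G)\ge\max_jG_j$.

Suppose that arm $j$ is drawn, and write $g=\nu-G_j$. We have $q_j\ge\sqrt{p_j/M}=2/g$, so the increment $\xi=r/q_j$ is at most $g/2$. Keeping the same $\nu$ shows that $\Phi$ increases by at most
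$$\frac{4M\xi}{g(g-\xi)}\le2p_j\xi\le4r .$$
Thus every score is always at most $4M+4\sum_ir_i$. At step $i$, the increment of $G_j$ has conditional mean $x_{i,j}$. Taking expectations at time $\sigma$ proves the claim. ∎

### 2.4 Reward definition

Fix $\delta\in(0,1/2]$, and put $\ell=\lceil\ln(1/\delta)\rceil$ and $A=1+(2\ln m)/\ell$. For a guess $\theta=2^{-J}$ of the edge, let $T=\lceil2^{20}A/\theta^2\rceil$. For $k=0,\dots,J$, define
$$\varepsilon_k=2^k\theta,\qquad s_k=\frac{2^{10}c_0d\,(k+1)}{\varepsilon_k^2},\qquad B_k=\Big\lceil\frac{128M\,2^k(k+1)^2}{T}\Big\rceil .$$
The $s_k$ are integers, and $s_{k+1}\le s_k/2$. Let $k_0$ be the largest $k$ with $s_k\ge m$, or $0$ if there is none. The *levels* are $k_0,\dots,J$, and sums over $k$ range over them.

Level $k$ has its own bandit, which makes $B_k$ pulls per iteration. Its reward is the following function of the edge $x$ measured on the subsample:
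$$\varphi_{k_0}(x)=\min\Big\{1,\frac{x_+}{2\varepsilon_{k_0}}\Big\},\qquad \varphi_k(x)=\mathbb I\{x\ge\varepsilon_k/2\}\quad(k>k_0).$$

```
AdaBoost.ML(Base, d, δ)                      ▷ ML stands for multi-level
  f ← 0,  w ← uniform
  for J ← 0, 1, 2, ...
    repeat 4ℓ times                          ▷ one epoch, with θ = 2^(-J)
      start a fresh bandit for every level
      for t ← 1 to T
        for k ← k0 to J
          repeat B_k times
            j ← arm drawn by bandit k
            v ← w if s_k ≥ m, otherwise the
                empirical distribution of s_k fresh draws from w
            h ← Base(j, v)
            give reward φ_k(γ(h, v)) to bandit k
          (h_k, r_k) ← classifier and reward of a uniformly
                       random one of these B_k pulls
        candidates ← h_k0, and h_k for the largest k > k0
                     with r_k = 1, if there is one
        evaluate the candidates on all items  ▷ at most two
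        h ← the candidate with the larger edge under w
        γ ← max(0, γ(h, w))
        if γ = 1 return h
        if γ > 0 add h to f and update w      ▷ the usual AdaBoost step
        if f has zero training error return f
```

Passing on a *random* pull from each level, rather than the best one, avoids a union bound over the $B_k$ pulls.

### 2.5 Convergence of AdaBoost.ML

**Theorem 1.** *Assume WL($\rho$), and suppose that every subset has VC dimension at most $d$. With probability at least $1-\delta$, AdaBoost.ML returns a vote with zero training error after $O(\ln(m/\delta)/\rho^2)$ iterations and work*
$$O\left(\frac{m\ln(m/\delta)}{\rho^2}+M\ln\frac1\delta\cdot\min\Big\{\frac d{\rho^2},\ \frac{m\ln^2(2/\rho)}{\rho}\Big\}\right).$$
*The constants are absolute.*

This bound is $O(mT_0)$ even for $d=m$. Indeed, $\ell/\rho^2\le\ell^2+\rho^{-4}$ and $M\ell\ln^2(2/\rho)/\rho\le\ell^2+O(M^2/\rho^8)$. So, up to a constant, it is never worse than the work bound of [2].

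We first analyze one iteration, then one epoch.

**Lemma 2.** *Condition on the history before an iteration. Let $x_{k,j}$ be the mean reward of arm $j$ at level $k$ under the current weights $\mathbf w$. Then*
$$\langle a_j,\mathbf w\rangle\le2\sum_k\varepsilon_kx_{k,j}+\frac\theta{32}\quad\text{for every }j,\tag{3}$$
$$\mathbb E\sum_k\varepsilon_kr_k\le9\,\mathbb E\gamma+\frac\theta{32}.\tag{4}$$

*Proof of (3).* Put $g=\langle a_j,\mathbf w\rangle\le1=\varepsilon_J$. Summing a geometric series gives
$$g\le\min\{g_+,2\varepsilon_{k_0}\}+\sum_{k>k_0}\varepsilon_k\,\mathbb I\{g\ge\varepsilon_k\}.\tag{5}$$
By WL($\rho$), a pull of arm $j$ has measured edge at least $\langle a_j,\mathbf v\rangle$.

At level $k_0$, either $\mathbf v=\mathbf w$, or $k_0=0$ and $\mathbb E|\langle a_j,\mathbf v\rangle-g|\le s_0^{-1/2}\le\theta/32$. The function $2\varepsilon_{k_0}\varphi_{k_0}$ is nondecreasing and 1-Lipschitz. Hence the first term of (5) is at most $2\varepsilon_{k_0}x_{k_0,j}+\theta/32$.

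If $k>k_0$ and $g\ge\varepsilon_k$, Chebyshev's inequality gives
$$\Pr\big(\langle a_j,\mathbf v\rangle<\varepsilon_k/2\big)\le\frac4{s_k\varepsilon_k^2}\le\frac12 .$$
Thus $\mathbb I\{g\ge\varepsilon_k\}\le2x_{k,j}$, and (3) follows.

*Proof of (4).* Let $D_k$ be the uniform deviation $D$ of the pull retained at level $k$, with $D_k=0$ if that pull used $\mathbf w$ itself. Each subsample is drawn after its arm is chosen, and the retained index is independent of the pulls. So the moment bounds that (2) gives for each pull also hold for $D_k$.

At the lowest level, $2\varepsilon_{k_0}r_{k_0}\le\gamma+D_{k_0}$ and $\mathbb ED_{k_0}\le\theta/32$.

Suppose that $k^*>k_0$ is the largest level with reward 1. Then
$$\gamma\ge\frac{\varepsilon_{k^*}}2-D_{k^*}\ge\frac{\varepsilon_{k^*}}4-\Big(D_{k^*}-\frac{\varepsilon_{k^*}}4\Big)_+ ,\qquad \sum_{k>k_0}\varepsilon_kr_k\le2\varepsilon_{k^*}.$$
Whether or not such a level exists, we therefore have
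$$\sum_{k>k_0}\varepsilon_kr_k\le8\gamma+8\sum_{k>k_0}(D_k-\varepsilon_k/4)_+ .$$
In (2), the expected deviation at level $k$ is at most $\varepsilon_k/8$. Hence
$$\mathbb E(D_k-\varepsilon_k/4)_+\le\int_{\varepsilon_k/8}^\infty e^{-s_kx^2/2}dx\le\frac8{s_k\varepsilon_k}e^{-s_k\varepsilon_k^2/128}\le\frac{2^k\theta}{128}e^{-8(k+1)}.$$
Eight times the sum of these bounds over $k\ge1$ is less than $\theta/64$. Adding the contribution of level $k_0$ gives (4). ∎

**Lemma 3.** *Let $\theta\le\rho$, and condition on any history before an epoch. With probability at least $2/3$, either the algorithm returns during the epoch, or the epoch's squared edges sum to at least $A$.*

*Proof.* Let $\tau$ be the first iteration of the epoch at which one of these two events occurs, and put $\tau=T$ if neither does. Then $\sum_{t\le\tau}{\gamma^{(t)}}^2\le A+1\le2A$. By Cauchy–Schwarz,
$$\sum_{t\le\tau}\gamma^{(t)}\le\sqrt{2AT}.$$

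Apply Lemma 1 to the first $B_k\tau$ pulls of bandit $k$. The means $x^{(t)}_{k,j}$ are constant within an iteration, and the retained reward is a uniformly chosen one of the $B_k$ rewards. Dividing by $B_k$ therefore gives, for every $j$,
$$\mathbb E\sum_{t\le\tau}x_{k,j}^{(t)}\le\frac{4M}{B_k}+4\,\mathbb E\sum_{t\le\tau}r_k^{(t)}.\tag{6}$$

The event $\{t\le\tau\}$ is determined before iteration $t$, so we may sum (3) and (4) up to $\tau$. Average (3) over $j$ with weights $\lambda_j$, which makes its left side at least $\theta$. Substituting (6) and then (4) gives
$$\theta\,\mathbb E\tau\le8M\sum_k\frac{\varepsilon_k}{B_k}+72\sqrt{2AT}+\frac9{32}\theta\,\mathbb E\tau .$$
The first term on the right is at most $\frac{\theta T}{16}\sum_k(k+1)^{-2}\le\theta T/8$. The second is at most $\theta T/10$, because $A\le2^{-20}\theta^2T$. Hence $\mathbb E\tau\le\frac{32}{23}\cdot\frac9{40}T<T/3$. Markov's inequality gives $\Pr(\tau=T)\le1/3$. ∎

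*Proof of Theorem 1.* Consider the guess $\theta\in(\rho/2,\rho]$. Let $S$ count those of its $4\ell$ epochs in which the event of Lemma 3 occurs. Epochs after the algorithm has returned count as successes. Conditioning successively,
$$\Pr(S<\ell)\le e^\ell\,\mathbb Ee^{-S}\le e^\ell\Big(\frac13+\frac2{3e}\Big)^{4\ell}\le e^{-\ell}\le\delta .$$
If $S\ge\ell$ and the algorithm has not returned, the squared edges sum to at least $\ell A>2\ln m$. This contradicts (1). So, with probability at least $1-\delta$, no smaller guess is used.

The work of an epoch is at most $2mT+2T\sum_kB_k\min\{s_k,m\}$, including the measurement of edges. We have $\sum_k\min\{s_k,m\}\le3m$, since the $s_k$ with $k>k_0$ are below $m$ and decrease geometrically. The work is therefore at most
$$8mT+256M\sum_k2^k(k+1)^2\min\{s_k,m\}.$$
Using $s_k$ in the minimum bounds the last sum by
$$2^{10}c_0\frac d{\theta^2}\sum_{k\ge0}\frac{(k+1)^3}{2^k}=O(d/\theta^2).$$
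Using $m$ instead bounds it by $2m(J+1)^2/\theta$.

Each guess has $4\ell$ epochs and $4\ell T=O(\ln(m/\delta)/\theta^2)$ iterations. All these bounds grow geometrically in $J$, so summing over the guesses proves the theorem. ∎

### 2.6 Partitioning the base classifier set

For multiclass stumps, $\mathcal H_j$ consists of the thresholds on feature $j$, each multiplied by a vote vector in $\{\pm1\}^K$. These produce at most $2^K(s+1)$ patterns on $s$ items, so $d=O(K)$. With $M$ features and fixed $\delta$, the total work is
$$O\big(K(n\ln(nK)+M)/\rho^2\big).$$
The product $nM$, which a single full search already costs, does not appear.

Work does not include the bandits' arithmetic, such as finding $\nu$. That arithmetic can be made cheap at the price of one logarithm. Use the Exp3 weights $p_j\propto e^{G_j/(2M)}$ and the potential $2M\ln\sum_je^{G_j/(2M)}$. Since $\xi\le2M$, a step raises this potential by at most $2Mp_j(e^{\xi/(2M)}-1)\le2p_j\xi\le4r$. So Lemma 1 holds with $2M\ln M$ in place of $4M$. Theorem 1 then holds with $M\ln(eM)$ in place of $M$, both in $B_k$ and in the bound. With a sum tree, each bandit step takes $O(\log M)$ arithmetic operations.

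## 3 Lower bounds

This section concerns binary classification. Any vectors in $\{\pm1\}^m$ are the margin vectors of some classifiers, so we specify instances by their margin vectors. Boosters may be randomized and adaptive. The letters $c$ and $C$ denote absolute constants, respectively small and large enough. Throughout,
$$0<\rho\le1/100,\qquad\beta=2\rho,\qquad R=\lceil4\rho^{-2}\ln m\rceil .$$

We use three standard facts.

- **(F1)** Take at least $R$ independent sign vectors with independent entries of mean $\beta$. With probability at least $1-1/m$, their average is at least $\rho$ on every item. This follows from Hoeffding's inequality and a union bound.
- **(F2)** If $L=dQ/dP$, then $Q(E)^2\le P(E)\,\mathbb E_PL^2$, by Cauchy–Schwarz.
- **(F3)** For a single sign with mean $a$ under $P$ and mean $b$ under $Q$, we have $\mathbb E_PL^2=1+(a-b)^2/(1-a^2)$.

### 3.1 Both terms are needed to certify zero error

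Here we give the booster extra power. A *probe* $(j,z)$ costs 1 and reveals $u_h(z)$ for all $h\in\mathcal H_j$. Probes simulate exact calls and evaluations at no greater cost.

A vote with coefficients $\alpha_h\ge0$ is *certified* if, on each item, its margin stays positive when every unrevealed $u_h(z)$ is replaced by $-1$. AdaBoost and AdaBoost.ML certify their outputs, because they evaluate every member of the vote on every item.

**Theorem 2.** *Let $d\ge1$, $M\ge4R$ and $\sqrt m\ge C(R+d+\ln M)/\rho^2$. Consider a booster that makes at most $c(m\ln m+Md)/\rho^2$ probes. There is an instance, with subsets of VC dimension at most $d$ and a union that is weakly learnable with edge $\rho$, on which it outputs a certified nonnegative vote with probability less than $1/3$.*

The first step of the proof adapts the classical argument that random weak classifiers admit no short accurate vote [20, 21].

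*Proof.* Each subset contains $2^d$ vectors. Independently, each subset is *planted* with probability $\pi=2R/M\le1/2$. In a planted subset, one uniformly chosen vector is *useful* and has entries of mean $\beta$. All other vectors are *decoys* and have entries of mean $-\beta$. Given these roles, all entries are independent.

**Step 1: a typical instance.** Put $N=\lfloor\ln m/(1000\beta^2)\rfloor$. The hypotheses make $m$ large, so $N\beta^2\ge1$ and $R/20000\le N\le R$. For a set $S$ of $N$ useful vectors, define
$$E_S=\Big\{z:\sum_{u\in S}u(z)\le-6\beta N\Big\}.$$
Let $p$ be the probability that a given item belongs to $E_S$. If the entries had mean $-12\beta$, this probability would be at least $1/2$, by Chebyshev's inequality. So (F2) and (F3) give
$$p\ge\tfrac14e^{-170\beta^2N}\ge m^{-1/4}.$$

Let $\mathcal E$ be the event that all of the following hold.

- (a) There are between $R$ and $4R$ useful vectors, and their average is at least $\rho$ on every item.
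- (b) Averaged over all items, each useful vector is at most $3\beta/2$ and each decoy is at most $0$.
- (c) For every $S$, we have $\sum_{z\in E_S}(u(z)+3\beta)<0$ for all $u\in S$, and $\sum_{z\in E_S}u(z)<0$ for all decoys $u$. In particular, $E_S$ is nonempty.

Part (a) fails with probability at most $2/R+1/m$, by Chebyshev's inequality and (F1). Part (b) fails with probability at most $M2^de^{-m\beta^2/8}$, by Hoeffding's inequality.

For (c), symmetry gives $\mathbb E[u(z)\mid z\in E_S]\le-6\beta$ for $u\in S$, while decoys are independent of $E_S$. Write each sum in (c) as a sum over all items, using the indicator of $E_S$. Its $m$ terms are independent, lie in an interval of length 2, and have mean at most $-\beta p$. So each inequality fails with probability at most $e^{-\beta^2\sqrt m/2}$. With at most $4R$ useful vectors, there are at most $2^{4R}M2^d$ such inequalities.

The condition on $m$ now gives $\Pr(\mathcal E)\ge9/10$. By (a), every instance in $\mathcal E$ is weakly learnable with edge $\rho$.

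**Step 2: what a certificate requires.** Call a subset *open* if at least $m/4$ of its items have been probed. We claim that, on $\mathcal E$, a certified vote requires more than $N$ open planted subsets.

Let $P$ be the total coefficient of the useful vectors in open subsets. Let $U$ be the total coefficient of all vectors in the subsets that are not open. Average the certified margins over all items. A vector in a subset that is not open contributes at most $\frac14-\frac34$ times its coefficient. By (b),
$$0<\tfrac32\beta P-\tfrac12U .$$
If at most $N$ planted subsets are open, extend their useful vectors to a set $S$ of size $N$. Averaging the true margins over $E_S$ and using (c) gives
$$0<-3\beta P+U .$$
These two inequalities are incompatible, which proves the claim. In particular, a certificate needs more than $Nm/4=\Omega(m\ln m/\rho^2)$ probes.

**Step 3: planted subsets are hard to find.** Put $s=\lfloor d/(16\beta^2)\rfloor<m/4$. Given the roles of the vectors, the answers to probes of distinct items in one subset are independent and identically distributed. We may therefore draw them in advance as a stack, with each new probe receiving the next answer.

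Let $O_j$ be the event that more than $s$ items are probed in subset $j$. It depends on that subset only through its first $s$ answers.

For these answers, the likelihood ratio of planted to unplanted is $L=2^{-d}\sum_{i=1}^{2^d}L_i$. Here $L_i$ is the ratio when vector $i$ is the useful one. Under the unplanted law, the $L_i$ are independent with mean 1. By (F3),
$$\mathbb EL_i^2\le(1+8\beta^2)^s\le2^d .$$
Hence $\mathbb EL^2\le2$, and (F2) gives
$$\Pr(O_j\mid j\text{ planted})\le\sqrt{2\Pr(O_j\mid j\text{ unplanted})}\le2\sqrt{\Pr(O_j)}.$$
If the booster makes at most $W$ probes, then $\sum_j\Pr(O_j)\le W/(s+1)\le64\rho^2W/d$. Every open subset satisfies $O_j$. So the expected number of open planted subsets is at most
$$2\pi\sum_j\sqrt{\Pr(O_j)}\le32R\sqrt{\frac{\rho^2W}{Md}}.\tag{7}$$

**Step 4: conclusion.** The budget $W$ is at most $2cm\ln m/\rho^2$ or at most $2cMd/\rho^2$. In the first case, Step 2 rules out a certificate on $\mathcal E$. In the second case, (7) is at most $N/4$. By Markov's inequality, more than $N$ planted subsets are then open with probability at most $1/4$.

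In both cases the success probability given $\mathcal E$ is at most $(1/4)/(9/10)<1/3$. Some instance in $\mathcal E$ therefore has the stated property. ∎

Under the conditions of Theorem 2, the optimal work of certifying nonnegative boosters at fixed confidence is thus $\Theta((m\ln m+Md)/\rho^2)$.

### 3.2 The search term without certification

We return to the access model of Section 1.2. The booster receives names of classifiers from the base learner and may evaluate them. It may now output any real linear combination of these classifiers, with no certificate.

**Theorem 3.** *Let $m\ge d/\rho^3$ be even, and let $d\ge C\ln(\rho^{-1}\ln m)$. For every booster with work at most $cMd/\rho^2$, there is an instance on which it attains zero training error with probability less than $1/3$. In this instance the base learner is exact, each subset is closed under negation and has VC dimension at most $d$, and a single subset yields edge at least $\rho$ under every weighting.*

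*Proof.* Put $s=\lfloor d/(32\beta^2)\rfloor$ and $\eta=2^{-d/2}$. Let $P_0$ be the uniform distribution on the sign vectors with sum zero.

Consider the halfspaces $\{u:\langle\mathbf v,u\rangle>t\}$ in which $\mathbf v$ has at most $s$ nonzero entries. By Sauer's lemma they produce at most $m^s(V+1)^{s+1}$ patterns on $V$ points, so their VC dimension is $O(s\ln m)$.

The $\varepsilon$-net theorem [22] states that, for a family of VC dimension $V$ and a probability measure, some $O((V/\eta)\ln(1/\eta))$ points meet every member of measure at least $\eta$. Apply it with $P_0$. By the condition on $d$, the resulting net of zero-sum vectors has size at most $2^{d-2}$. Let $\mathcal D$ consist of the net and its negatives.

In the *null instance*, every subset is a copy of $\mathcal D$. In the *planted instance*, a uniformly chosen subset $j^\dagger$ also receives $R$ independent vectors with independent entries of mean $\beta$, together with their negatives. Ties are broken in a fixed order that favors $\mathcal D$. Every subset has at most $2^d$ members. By (F1), subset $j^\dagger$ has the required edge with probability at least $1-1/m$.

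Run the booster on the null instance, with work at most $W$. This run is independent of $j^\dagger$ and of the added vectors. The probability that its calls to $j^\dagger$ cost more than $s$ in total is at most
$$\frac W{M(s+1)}\le128c .$$
Otherwise there are at most $s$ such calls, each supported on at most $s$ items. For the weighting $\mathbf v$ of one of them, the halfspace
$$F_{\mathbf v}=\Big\{u:\langle\mathbf v,u\rangle>\max_{u'\in\mathcal D}\langle\mathbf v,u'\rangle\Big\}$$
misses the net. Hence $P_0(F_{\mathbf v})<\eta$.

Reveal the coordinates in the support of $\mathbf v$ one at a time. Under $P_0$, each has conditional mean at most $s/(m-s)\le\beta$ in absolute value. Apply (F3) successively to these coordinates. The likelihood ratio of an added vector, or of its negative, then has second moment at most $(1+8\beta^2)^s\le e^{d/4}$. By (F2), that vector lies in $F_{\mathbf v}$ with probability at most
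$$\sqrt{\eta e^{d/4}}\le e^{-d/25}.$$
A union bound over all added vectors and all these calls gives $2Rse^{-d/25}\le1/10$.

So, except with probability $128c+1/10$, the planted run coincides with the null run. Its output is then a linear combination of zero-sum vectors, whose margins cannot all be positive. Conditioning on the event in (F1) and taking $c$ small proves the theorem. ∎

## 4 Concluding remarks

With one bandit per sample size, the work of an entire boosting run is of the order of one subsampled search of all subsets plus one evaluation of an $O(\rho^{-2}\ln m)$-term vote on the training set. This holds at fixed confidence, under a weaker hypothesis than that of [2].

The results are theoretical, and we have not tuned the constants or run experiments. The lower bounds do not address the dependence on $\delta$, or training sets smaller than those in Theorems 2 and 3. We also leave open how far the term $m\ln m/\rho^2$ can be reduced when no certificate is required.
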